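# Test Sets for the Uniqueness of Weak Solutions of Dual Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

A problem of mechanics is often posed in a space $H$ of regular functions which is not complete for its energy scalar product. A datum $z\in H$ has to be split into a sum $x+y$, the two terms being tied by a law that is described by mutually polar convex functions $f$ and $g$. The first term should minimize $f(x)+\frac12|z-x|^2$, and the second should minimize $g(y)+\frac12|z-y|^2$. Minimizing sequences for the two problems converge in the completion $\hat H$, but their limits need not add up to $z$. In fact $(f,g)$ may have many mutually polar extensions to $\hat H$, each with its own notion of weak solution.

The main theorem of Moreau [2] says when this ambiguity is absent. The extension is unique if and only if any one of the following holds **for every** $z\in H$:

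- the two limits add up to $z$;
- $z$ admits approximate decompositions (a condition credited there to S. Maury);
- the duality gap between the two problems is zero;
- the value of the first problem is weakly lower semicontinuous at $z$.

Here we find what these conditions mean for a single datum, and for which data they have to be checked. The results are as follows.

1. In every pre-Hilbert space, the weak solution for one given $z$ is independent of the extension if and only if the gap vanishes at this $z$. Moreau's first condition, imposed at one point, is not enough in general.

2. In every pre-Hilbert space, the gap obeys a maximum principle. Call an open convex subset of $H$ *wide* if the weak topologies defined by $H$ and by $\hat H$ differ on it. Such sets are unbounded. If $Z$ meets every wide set, the supremum of the gap over $H$ equals its upper limit at infinity along $Z$, and each of Moreau's conditions needs to be checked on $Z$ only. For example, $Z$ may be the exterior of a ball, or a suitable closed discrete set.

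3. This condition on $Z$ is also necessary when $H$ is a countable union of totally bounded sets, or is spanned by countably many continuous linear images of Banach spaces. These hypotheses cover spaces of countable dimension and the usual spaces of continuous or smooth functions with an $L^2$ product, including Moreau's own example. In these spaces we thus determine exactly the sets which can replace $H$ in his theorem. In an arbitrary $H$ we prove a weaker necessary condition, and an example shows that some hypothesis on $H$ is needed for the exact result.

When $f$ and $g$ are indicators of subspaces, Moreau's property is the quasi-splitting property of Buhagiar, Chetcuti [1]; see also Buhagiar, Chetcuti, Weber [1]. The two extreme extensions of $f$ resemble the extreme extensions of a positive operator in Krein [1]. For maximal monotone operators on a Banach space, uniqueness of the extension to the bidual was characterized by Marques Alves, Svaiter [1], through a property equivalent to the quasidensity of Simons [1]. Combettes, Reyes [1] extend the decomposition itself to reflexive spaces. These uniqueness criteria are global, and we know of no earlier description of the sets of data that suffice for testing them.

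Section 2 recalls Moreau's framework and Section 3 treats a single datum. Section 4 shows that a gap always spreads over a wide set, and Section 5 constructs gaps confined to prescribed sets. The main theorem is assembled in Section 6.

## §2. Elements of the Weakening Theory.

### 2. a. Proximations.

Let $H$ be a real pre-Hilbert space, $\hat H$ its completion, and $B$ the closed unit ball of $\hat H$. Put $Q(x)=\frac12|x|^2$. Topological terms refer to the norm unless another topology is named.

Let $\Gamma_0(\hat H)$ be the set of proper, lower semicontinuous (l.s.c.) convex functions on $\hat H$. For $h$ in this set, $h^*$ denotes the polar (conjugate) function, and
$$e_h(z)=(h\nabla Q)(z)=\min_x\,[h(x)+Q(z-x)].$$
The minimum is attained at a unique point $x=\operatorname{prox}(h;z)$. We use the following facts from Moreau [1]. The point $x$ is characterized by $h(x)+h^*(z-x)=(x|z-x)$. The function $e_h$ is convex and continuously differentiable, and
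$$\operatorname{grad}e_h(z)=z-\operatorname{prox}(h;z)=\operatorname{prox}(h^*;z),\qquad e_h+e_{h^*}=Q,\qquad e_h^*=h^*+Q.\tag{2.1}$$
The convexity of $e_h^*-Q$ gives the standard inequality
$$Q\big(\operatorname{grad}e_h(z)-\operatorname{grad}e_h(z_0)\big)\le e_h(z)-e_h(z_0)-(\operatorname{grad}e_h(z_0)\,|\,z-z_0).\tag{2.2}$$

### 2. b. Weakenings.

A *polar pair* $(f,g)$ consists of two proper functions on $H$, each of which is the polar of the other for the duality $(H,H)$. For $x\in\hat H$ put
$$\bar f(x)=\sup_{y\in H}[(x|y)-g(y)].$$
Let $\hat f$ be the l.s.c. hull on $\hat H$ of the function $f$ extended by $+\infty$. Define $\bar g$ and $\hat g$ in the same way. Then $\hat f^*=\bar g$, $\bar f^*=\hat g$ and $\bar f\le\hat f$. Both $\bar f$ and $\hat f$ agree with $f$ on $H$.

A *weakening* is a function $h\in\Gamma_0(\hat H)$ such that $h$ extends $f$ and $h^*$ extends $g$. This is equivalent to $\bar f\le h\le\hat f$. The set of *weak solutions* for the datum $z$ is
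$$W(z)=\{\operatorname{prox}(h;z): h\text{ a weakening}\}.$$
The pair is *consistent* if it has only one weakening, that is, if $\hat f=\bar f$.

### 2. c. Two defects.

On $\hat H$ define
$$\delta=e_{\hat f}-e_{\bar f}\ge0,\qquad d(z)=\operatorname{grad}\delta(z)=z-\operatorname{prox}(\hat f;z)-\operatorname{prox}(\hat g;z).$$
For $z\in H$, the last two terms are the limits of the minimizing sequences mentioned in Section 1.

On $H$ we have $e_{\hat f}=f\nabla Q$ and $e_{\hat g}=g\nabla Q$. By (2.1), $\delta$ is therefore the duality gap:
$$\begin{aligned}\delta(z)&=(f\nabla Q)(z)+(g\nabla Q)(z)-Q(z)\\&=\inf_{x,y\in H}\,[f(x)+g(y)-(x|y)+Q(x+y-z)].\end{aligned}\tag{2.3}$$

For the duality $(H,H)$, the polar of $f\nabla Q$ is $g+Q$. Its bipolar is then the restriction to $H$ of $(\hat g+Q)^*=e_{\bar f}$. Hence, for $z\in H$,
$$e_{\bar f}(z)=\liminf_{z'\to z}\,(f\nabla Q)(z'),\qquad\text{where }z'\to z\text{ in }\sigma(H,H).\tag{2.4}$$

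Taking polars shows that, for a constant $c$, the inequality $\delta\le c$ is equivalent to $\hat f\le\bar f+c$. Thus
$$\sup_H\delta=\inf\{c\ge0:\hat f\le\bar f+c\}.\tag{2.5}$$

If $d=0$ on $H$, then $\delta$ is a constant $c$ and $\hat f=\bar f+c$. Evaluation at a point of $\operatorname{dom}f$ gives $c=0$. So the pair is consistent exactly when $d=0$ on $H$, or when $\delta=0$ on $H$. Together with (2.3) and (2.4), this is the content of Moreau [2, §5.a].

## §3. The Case of a Single Datum.

### 3. a. The set of weak solutions.

**Proposition.** *For $z\in H$, put*
$$\Phi(x)=\bar f(x)+\bar g(z-x)-(x|z-x).$$
*Then $W(z)=\{x\in\hat H:\Phi(x)\le0\}$, and $\operatorname{diam}W(z)\le2\sqrt{\delta(z)}$.*

**Proof:** Write $y=z-x$. Suppose $x=\operatorname{prox}(h;z)$ for a weakening $h$. Then $h(x)+h^*(y)=(x|y)$. Since $h\ge\bar f$ and $h^*\ge\bar g$, we get $\Phi(x)\le0$.

Conversely, suppose $\Phi(x)\le0$. The affine function $\ell=(\cdot|y)-\bar g(y)$ minorizes $\bar g^*=\hat f$, so $h=\max(\bar f,\ell)$ is a weakening. Also $h(x)=\ell(x)$. Hence $y\in\partial h(x)$, which means $x=\operatorname{prox}(h;z)$.

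Now let $x\in W(z)$ and $u,v\in H$. Insert $\bar f(x)\ge(x|v)-g(v)$ and $\bar g(y)\ge(u|y)-f(u)$ into $\Phi(x)\le0$. The result is
$$\big|x-\tfrac12(u+z-v)\big|^2\le f(u)+g(v)-(u|v)+\tfrac14|u+v-z|^2,$$
a form of the hypercircle estimate of Prager, Synge [1]. By (2.3), the infimum of the right side is at most $\delta(z)$. $\square$

### 3. b. Conditions at one point.

For $z\in H$ consider the following properties, numbered after the global conditions of Moreau [2, §5.a].

- **(iii)$_z$** The set $W(z)$ consists of one point.
- **(iv)$_z$** $\operatorname{prox}(\hat f;z)+\operatorname{prox}(\hat g;z)=z$; that is, $d(z)=0$.
- **(v)$_z$** For every $\varepsilon>0$ there are $x,y\in H$ with $|x+y-z|<\varepsilon$ and $f(x)+g(y)-(x|y)<\varepsilon$.
- **(vi)$_z$** $(f\nabla Q)(z)+(g\nabla Q)(z)=Q(z)$; that is, $\delta(z)=0$.
- **(vii)$_z$** The function $f\nabla Q$ is $\sigma(H,H)$-l.s.c. at $z$.

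**Proposition.** *For any polar pair and any $z\in H$, properties* (iii)$_z$, (v)$_z$, (vi)$_z$ *and* (vii)$_z$ *are equivalent, and they imply* (iv)$_z$.

**Proof:** The last three are equivalent by (2.3) and (2.4). They imply (iii)$_z$ by 3.a. Property (iii)$_z$ implies (iv)$_z$, because $d(z)=\operatorname{prox}(\bar f;z)-\operatorname{prox}(\hat f;z)$.

It remains to exclude the case where $W(z)=\{x\}$ and $\delta(z)>0$. In this case $x$ is the proximal point of both $\hat f$ and $\bar f$. Therefore
$$\delta(z)=\hat f(x)-\bar f(x),\qquad \Phi(x)=-\delta(z)<0.$$
The function $\Phi$ is convex. If it were finite at another point, it would be negative on an initial part of the segment from $x$ to that point, contrary to 3.a. Hence
$$\operatorname{dom}\bar f\cap(z-\operatorname{dom}\bar g)=\{x\}.\tag{3.1}$$

Let $s\in\hat H$. For each weakening $h$, the proximal decomposition of $z+s$ has the form $p+q$, with $p=\operatorname{prox}(h;z+s)\in\operatorname{dom}\bar f$ and $q\in\operatorname{dom}\bar g$. Fix one decomposition $z-s=p'+q'$ of the same kind. By convexity, $\frac12(p+p')$ belongs to the set (3.1). Thus $p=2x-p'$, whatever $h$ is.

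It follows that $d(z+s)=0$ for every $s$. By 2.c the pair is consistent, which contradicts $\delta(z)>0$. $\square$

Paragraph 5.c will show that (iv)$_z$ does not imply the other four properties.

## §4. Wide Convex Sets.

### 4. a. Definitions.

Let $U$ be a nonempty open convex subset of $H$. We call $U$ *wide* if, for some $p\in\hat H$, the restriction of $(p|\cdot)$ to $U$ is not $\sigma(H,H)$-continuous. We call $U$ *sequentially wide* if it contains an unbounded sequence that converges in $\sigma(H,H)$.

**Lemma.**

1. *If $U$ is wide, it is unbounded, and the discontinuity occurs at each of its points.*
2. *If $U$ is wide, so is every nonempty slice $U\cap\{(q|\cdot)>c\}$, where $q\in\hat H$.*
3. *Suppose $U$ contains an unbounded sequence that is $\sigma(H,H)$-bounded. Then every point of $U$ is the $\sigma(H,H)$-limit of a sequence in $U$ whose norms tend to infinity. In particular, sequentially wide sets are wide.*

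**Proof:** 1. On a bounded set, $(p|\cdot)$ is a uniform limit of forms given by elements of $H$, so it is $\sigma(H,H)$-continuous there.

Suppose the net $z_\alpha\to z_1$ exhibits a discontinuity. Any $z_0\in U$ can be written $(1-t)z_2+tz_1$ with $z_2\in U$ and $0<t<1$. The net $(1-t)z_2+tz_\alpha$ then exhibits a discontinuity at $z_0$.

2. Take $z_0$ in the slice. By part 1 there is a net in $U$ with $z_\alpha\to z_0$ in $\sigma(H,H)$ and $|(p|z_\alpha-z_0)|\ge\eta>0$. We may assume $\eta<(q|z_0)-c$. Put
$$r_\alpha=|(p|z_\alpha-z_0)|+|(q|z_\alpha-z_0)|.$$
The points $z_0+(\eta/r_\alpha)(z_\alpha-z_0)$ lie in the slice and tend to $z_0$ in $\sigma(H,H)$. For them the corresponding sum equals $\eta$. So $p$ or $q$ is discontinuous on the slice.

3. Let $(s_n)$ be the given sequence. Passing to a subsequence, assume $1\le|s_n|\to\infty$. The points $z_0+|s_n|^{-1/2}(s_n-z_0)$ have the required properties. By the Banach–Steinhaus theorem in $\hat H$, some $(p|\cdot)$ is unbounded on them. $\square$

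### 4. b. Spaces in which sequences suffice.

We say that $H$ satisfies **(S)** if at least one of the following holds.

- **(S1)** $H$ is a countable union of totally bounded sets.
- **(S2)** $H$ is spanned by the ranges of countably many bounded linear operators from Banach spaces into $H$.

**Proposition.** *Under* (S), *every wide set is sequentially wide.*

**Proof:** Let $U$ be wide, with $0\in U$ after a translation.

*Case* (S1). We first show that $U\cap F^\perp$ is unbounded for every finite-dimensional subspace $F\subset H$. Take a net in $U$ with $u_\alpha\to0$ in $\sigma(H,H)$ and $|(p|u_\alpha)|\ge\eta>0$. All its tails are unbounded. If $\Pi$ is the orthogonal projection on $F$, then $|\Pi u_\alpha|\to0$. Eventually $-\Pi u_\alpha\in U$, and then $\frac12(u_\alpha-\Pi u_\alpha)\in U\cap F^\perp$. This proves the claim.

Write $H=\bigcup K_j$ with $K_j$ increasing and totally bounded. Choose finite-dimensional $F_j\subset H$ with $K_j\subset F_j+j^{-2}B$. Choose $w_j\in U\cap F_j^\perp$ with $|w_j|=j$. Then $|(w_j|\cdot)|\le1/j$ on $K_j$, so $w_j\to0$ in $\sigma(H,H)$.

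*Case* (S2). Put
$$K=\{k\in\hat H:(k|u)\le1\text{ for all }u\in U\}.$$
This set is closed, bounded and convex, and it contains $0$.

If $H+K=\hat H$, then $H+\varepsilon K=\hat H$ for all $\varepsilon>0$. Applying this to $p$ and to $-p$ shows that every form $(p|\cdot)$ is $\sigma(H,H)$-continuous on $U$ at $0$, which is false. So $H+K\ne\hat H$. Since $H$ is dense, $H+K$ has no interior point.

Let $A_j$ be the sum of the images of the unit balls of the first $j$ Banach spaces. Let $L_j$ be the closure of $A_j+K$. We claim that $L_j$ is not a neighborhood of $0$. Otherwise $rB\subset A_j+K+\frac r2B$ for some $r>0$. By iteration, as in the open mapping theorem, every point of $rB$ can be written
$$\sum_{n\ge0}2^{-n}(a_n+k_n),\qquad a_n\in A_j,\ k_n\in K.$$
Completeness of the Banach spaces puts this sum in $H+2K=2(H+K)$. This is a contradiction.

Separate from $L_j$ a point of norm less than $j^{-2}$. We obtain $w\in\hat H$ with $|w|>j^2$ and $(w|\cdot)\le1$ on $L_j$. By the bipolar theorem, $w$ lies in the closure of $U$. Since $A_j$ is bounded and symmetric, there is $w'\in U$ with $|w'|>j^2$ and $|(w'|\cdot)|\le2$ on $A_j$. Put $w_j=w'/j\in U$. Then $|w_j|>j$, and $w_j\to0$ in $\sigma(H,H)$. $\square$

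### 4. c. Propagation of the defects.

No hypothesis on $H$ is needed here.

**Proposition.** *Let $z_0\in H$ satisfy $\delta(z_0)>0$, and let $\varepsilon>0$. There is a wide set $U$ containing $z_0$ on which*
$$|\delta(z)-\delta(z_0)|<2\varepsilon,\qquad |d(z)-d(z_0)|<2\sqrt\varepsilon.$$

**Proof:** Let $\hat D(z)$ and $\bar D(z)$ be the right side of (2.2) for $h=\hat f$ and $h=\bar f$. These functions are nonnegative, convex and continuous, and they vanish at $z_0$. Put
$$\Theta=\hat D+\bar D,\qquad p=\operatorname{grad}e_{\hat f}(z_0)+\operatorname{grad}e_{\bar f}(z_0).$$
We show that the open convex set $V=\{z\in H:\Theta(z)<\varepsilon\}$ is wide.

By (2.4) there is a net $z_\alpha\to z_0$ in $\sigma(H,H)$ with $e_{\hat f}(z_\alpha)\to e_{\bar f}(z_0)$. Put $\tau_\alpha=-(p|z_\alpha-z_0)$. Since $e_{\bar f}\le e_{\hat f}$,
$$0\le\Theta(z_\alpha)\le2e_{\hat f}(z_\alpha)-e_{\hat f}(z_0)-e_{\bar f}(z_0)+\tau_\alpha=\tau_\alpha-\delta(z_0)+o(1).$$
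Eventually, therefore, $\tau_\alpha\ge\frac12\delta(z_0)$ and $\Theta(z_\alpha)\le\tau_\alpha$. Put
$$\eta=\tfrac12\min(\varepsilon,\delta(z_0)),\qquad z'_\alpha=z_0+(\eta/\tau_\alpha)(z_\alpha-z_0).$$
By convexity, $\Theta(z'_\alpha)\le\eta$, so $z'_\alpha\in V$. Moreover $z'_\alpha\to z_0$ in $\sigma(H,H)$, while $(p|z'_\alpha-z_0)=-\eta$. Hence $V$ is wide.

By 4.a, the set
$$U=\{z\in V:|(d(z_0)|z-z_0)|<\varepsilon\}$$
is also wide. The first estimate follows from
$$\delta(z)-\delta(z_0)=\hat D(z)-\bar D(z)+(d(z_0)|z-z_0).$$
For the second, (2.2) gives
$$|d(z)-d(z_0)|\le\sqrt{2\hat D(z)}+\sqrt{2\bar D(z)}\le2\sqrt{\Theta(z)}.\qquad\square$$

## §5. Pairs with a Localized Defect.

### 5. a. A convex set and its polar.

Suppose $(w_n)_{n\ge1}$ is an orthogonal sequence in $H$ such that $|w_n|\ge2^n$ and $w_n\to0$ in $\sigma(H,H)$. Put $u_0=0$. For $n\ge1$ put $u_n=w_{2n-1}$ and $v_n=w_{2n}$. Define
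$$a=\sum_{n\ge1}\Big(\frac{v_n}{|v_n|^2}-\frac{u_n}{|u_n|^2}\Big)\in\hat H,\qquad S=H+a,\qquad T=H-a.$$
The affine subspaces $S$ and $T$ are dense in $\hat H$, and
$$(v_n|s)\to1\quad(s\in S),\qquad(u_n|t)\to1\quad(t\in T).\tag{5.1}$$

For $n\ge0$ let
$$D_n=\{x\in\hat H:|x|\le2^{-n},\ (v_m|x)\le1\text{ for all }m\ge1\}.$$
Let $C$ be the closed convex hull of $\bigcup_{n\ge0}(u_n+D_n)$, and let $C^\circ=\{y:(\cdot|y)\le1\text{ on }C\}$. Both sets contain $0$. Denote by $\gamma$ and $\gamma^\circ$ their gauges, which are the support functions of $C^\circ$ and $C$ respectively.

We have $u_n\in C$. By orthogonality, $v_m\in C^\circ$. Hence (5.1) yields
$$\gamma\ge1\text{ on }S,\qquad\gamma^\circ\ge1\text{ on }T.\tag{5.2}$$
Since $C\supset D_0=(B\cup\{v_m\}_{m\ge1})^\circ$, we also have
$$C\subset\overline{\operatorname{conv}}\big(\{u_n\}_{n\ge0}+B\big),\qquad C^\circ\subset\overline{\operatorname{conv}}\big(B\cup\{v_m\}_{m\ge1}\big).\tag{5.3}$$

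**Lemma.** *For every $\lambda>1$, the set $S\cap\lambda C$ is dense in $\lambda C$, and $T\cap\lambda C^\circ$ is dense in $\lambda C^\circ$.*

**Proof:** The closure of $S\cap\lambda C$ is convex, and $S+\lambda u_n=S$. For the first assertion it is thus enough to show that $S\cap\lambda D_n$ is dense in $\lambda D_n$.

It suffices to approximate points $x\in\lambda D_n$ with $|x|<\lambda2^{-n}$. Let $0<\eta<\lambda2^{-n}-|x|$, and take $s\in S$ with $|s-x|<\eta$. By (5.1) there is $M$ such that $(v_m|s)\le\lambda$ for $m>M$. Let $\Pi$ be the orthogonal projection on the span of $v_1,\dots,v_M$, a subspace of $H$. Put
$$s'=s+\Pi(x-s)\in S.$$
Then $|s'-x|<\eta$. The number $(v_m|s')$ equals $(v_m|x)$ for $m\le M$, and $(v_m|s)$ for $m>M$. Hence $s'\in\lambda D_n$.

For the second assertion, write
$$\gamma^\circ(y)=\sup_{n\ge0}\,[(u_n|y)+\rho_n(y)],$$
where $\rho_n$ is the support function of $D_n$. It vanishes at $0$ and has Lipschitz constant at most $2^{-n}$.

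It suffices to approximate points $y$ with $\gamma^\circ(y)<\lambda$. Let $0<\eta<\lambda-\gamma^\circ(y)$, and take $t\in T$ with $|t-y|<\eta$. By (5.1) there is $M$ such that
$$(u_n|t)+2^{-n}(|y|+\eta)\le\lambda\qquad(n>M).$$
Let $\Pi$ now be the projection on the span of $u_1,\dots,u_M$, and put $t'=t+\Pi(y-t)\in T$. Then $|t'-y|<\eta$.

For $n\le M$ we have $(u_n|t')=(u_n|y)$, so $(u_n|t')+\rho_n(t')\le\gamma^\circ(y)+\eta<\lambda$. For $n>M$ we have $(u_n|t')=(u_n|t)$ and $\rho_n(t')\le2^{-n}(|y|+\eta)$. Thus $\gamma^\circ(t')\le\lambda$. $\square$

### 5. b. The associated polar pair.

**Proposition.** *With the notation of 5.a, the functions*
$$f(x)=\tfrac12\gamma(x+a)^2+(x|a)+Q(a),\qquad g(y)=\tfrac12\gamma^\circ(y-a)^2-(y|a)+Q(a)$$
*form a polar pair on $H$. Its gap satisfies $0\le\delta\le1$ and $\delta(0)=1$, and it vanishes outside $C+C^\circ$.*

**Proof:** For $r\in[0,\infty]$ put
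$$\theta(r)=\tfrac12\max(r,1)^2,\qquad\omega(r)=\begin{cases}r-\frac12,&r\le1,\\[2pt] \frac12r^2,&r\ge1.\end{cases}$$
One checks that $\sup_{0<r<\infty}[rs-\theta(r)]=\omega(s)$ for $s\in[0,\infty]$. Also
$$\theta(\gamma(x))=\inf\{\theta(r):r>0,\ x\in rC\}.$$
It follows that $(\theta\circ\gamma)^*=\omega\circ\gamma^\circ$, and in the same way $(\theta\circ\gamma^\circ)^*=\omega\circ\gamma$. We therefore have four elements of $\Gamma_0(\hat H)$:
$$\psi=\theta\circ\gamma,\qquad\varphi=\omega\circ\gamma,\qquad\psi^*=\omega\circ\gamma^\circ,\qquad\varphi^*=\theta\circ\gamma^\circ.$$
By (5.2), $\psi=\varphi=\frac12\gamma^2$ on $S$, and $\psi^*=\varphi^*=\frac12(\gamma^\circ)^2$ on $T$.

Suppose $\max(1,\gamma(x))<\lambda<\infty$. By the lemma, $x$ is a limit of points of $S$ at which $\psi\le\theta(\lambda)$. Letting $\lambda$ decrease shows that $\psi$ is the l.s.c. hull of its restriction to $S$. Likewise, $\varphi^*$ is the l.s.c. hull of its restriction to $T$.

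For $h\in\Gamma_0(\hat H)$ write $h_a(x)=h(x+a)+(x|a)+Q(a)$. Direct computation gives
$$(h_a)^*=(h^*)_{-a},\qquad e_{h_a}=e_h+(\cdot|a).$$
By the preceding paragraph, $f$ and $g$ are proper, with l.s.c. hulls $\psi_a$ and $(\varphi^*)_{-a}$. Their polars on $\hat H$ are thus $(\psi^*)_{-a}$ and $\varphi_a$, whose restrictions to $H$ are $g$ and $f$. So $(f,g)$ is a polar pair, with
$$\hat f=\psi_a,\qquad\bar f=\varphi_a,\qquad\delta=e_\psi-e_\varphi.$$

Since $\varphi\le\psi\le\varphi+1$, we have $0\le\delta\le1$. Both $\psi$ and $\varphi$ attain their minima at $0$, with values $\frac12$ and $-\frac12$. Hence $\delta(0)=1$.

Finally, suppose $\delta(z)>0$. Put $x=\operatorname{prox}(\varphi;z)$ and $y=z-x$. If $\gamma(x)\ge1$, then $e_\psi(z)\le\psi(x)+Q(y)=e_\varphi(z)$, which is impossible. So $\gamma(x)<1$, and $x\in C$.

The number $r=\gamma^\circ(y)$ is finite, because $y\in\operatorname{dom}\varphi^*$. If $r>1$, then
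$$\gamma(x)-\tfrac12+\tfrac12r^2=\varphi(x)+\varphi^*(y)=(x|y)\le\gamma(x)\,r.$$
This gives $\frac12(r+1)\le\gamma(x)<1$, a contradiction. Hence $y\in C^\circ$, and $z\in C+C^\circ$. $\square$

### 5. c. Confinement to a given set.

**Proposition.** *Let $U$ be a sequentially wide subset of any pre-Hilbert space $H$. Let $z_0\in U$ and $\varepsilon>0$. There is a polar pair such that*
$$\delta=0\text{ on }H\setminus U,\qquad0<\delta(z_0)=\max_{\hat H}\delta\le\varepsilon.$$

**Proof:** Put $U_0=U-z_0$, and let $\bar U_0$ be its closure in $\hat H$. Choose $r>0$ with $rB\subset\bar U_0$. By 4.a there are $s_k\in U_0$ with $|s_k|\to\infty$ and $s_k\to0$ in $\sigma(H,H)$.

We construct the sequence of 5.a by induction. Let $\Pi_{n-1}$ be the projection on the span of $w_1,\dots,w_{n-1}$. Since $|\Pi_{n-1}s_k|\to0$ as $k\to\infty$, we can choose $k_n>k_{n-1}$ such that
$$|\Pi_{n-1}s_{k_n}|\le1/n,\qquad |s_{k_n}|\ge2^n+1.$$
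Put $w_n=s_{k_n}-\Pi_{n-1}s_{k_n}$. This sequence has the properties required in 5.a, and $w_n\in U_0+B$. By (5.3),
$$C+C^\circ\subset\kappa\bar U_0,\qquad\kappa=2+4/r.$$

Take the pair $(f,g)$ of 5.b and a number $0<t\le\min(1/(2\kappa),\sqrt\varepsilon)$. The functions
$$x\mapsto t^2f\big((x-z_0)/t\big),\qquad y\mapsto t^2g(y/t)+(z_0|y)$$
form a polar pair with gap $t^2\delta((z-z_0)/t)$. This gap has its maximum $t^2$ at $z_0$. In $H$, it vanishes outside $z_0+(H\cap\frac12\bar U_0)$, which is a subset of $U$. $\square$

For this pair $d(z_0)=0$, since $z_0$ maximizes $\delta$. Thus (iv)$_{z_0}$ holds, while the other four properties of 3.b fail at $z_0$.

## §6. Test Sets.

### 6. a. Necessary and sufficient conditions.

Fix one of the five properties of 3.b. A set $Z\subset H$ is a *test set* for it if every polar pair having this property at all points of $Z$ is consistent. Moreau's theorem says that $H$ itself is a test set for (iv)$_z$–(vii)$_z$. Below, an upper limit at infinity along a bounded set is taken to be $0$.

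**Theorem.** *Let $H$ be a real pre-Hilbert space and $Z\subset H$. Consider the following assertions.*

**(A)** *$Z$ meets every wide set.*

**(B)** *For every polar pair,*
$$\sup_H\delta=\limsup_{z\in Z,\ |z|\to\infty}\delta(z),\qquad\sup_H|d|=\limsup_{z\in Z,\ |z|\to\infty}|d(z)|.$$

**(C)** *$Z$ is a test set for each of the five properties.*

**(D)** *$Z$ is a test set for at least one of them.*

**(E)** *$Z$ meets every sequentially wide set.*

*Then* (A) ⇒ (B) ⇒ (C) ⇒ (D) ⇒ (E). *If $H$ satisfies* (S), *the five assertions are equivalent.*

**Proof:** Assume (A), and let $z_0\in H$. If $\delta(z_0)=0$, then $d(z_0)=0$, so this point contributes nothing to either supremum.

If $\delta(z_0)>0$, take $\varepsilon>0$ and the wide set $U$ of 4.c. It is unbounded. By the Banach–Steinhaus theorem, there is a unit vector $q\in\hat H$ such that $(q|\cdot)$ is unbounded above on $U$. The slice $U\cap\{(q|\cdot)>1/\varepsilon\}$ is wide, so it contains some $z\in Z$. This point satisfies
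$$|z|>1/\varepsilon,\qquad|\delta(z)-\delta(z_0)|<2\varepsilon,\qquad|d(z)-d(z_0)|<2\sqrt\varepsilon.$$
Letting $\varepsilon\to0$ proves (B).

Assume (B). By 3.b, each of the five properties at $z$ implies $d(z)=0$. If one of them holds throughout $Z$, then (B) gives $d=0$ on $H$, and the pair is consistent by 2.c. This proves (C), which implies (D).

Suppose $Z$ misses a sequentially wide set $U$. The pair of 5.c has all five properties on $Z$ and is not consistent. Hence (D) implies (E).

Under (S), assertion (E) implies (A) by 4.b. $\square$

**Corollary.** *Let $H$ be any real pre-Hilbert space, $(f,g)$ a polar pair, and $Z$ a set meeting every wide set. Then*
$$\inf\{c\ge0:\hat f\le\bar f+c\}=\limsup_{z\in Z,\ |z|\to\infty}\delta(z).$$
*The pair is consistent as soon as $\delta(z)\to0$, or $d(z)\to0$, as $|z|\to\infty$ in $Z$.*

*Moreover, for every nonempty bounded open set $\Omega\subset H$,*
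$$\sup_\Omega\delta\le\sup_{\partial\Omega}\delta,\qquad\sup_\Omega|d|\le\sup_{\partial\Omega}|d|,$$
*with the convention $\sup\emptyset=0$.*

**Proof:** The first statements follow from (B), (2.5) and 2.c. For the last one, apply 4.c at a point $z_0\in\Omega$ with $\delta(z_0)>0$. The resulting set is convex and unbounded, so it meets $\partial\Omega$. $\square$

**Special Case 1.** In any $H$, the exterior of a ball satisfies (A), because wide sets are unbounded.

Much thinner sets also do. Choose a maximal $1/n$-separated subset of the sphere of radius $n$ about $0$, and let $Z$ be the union of these subsets over $n\ge1$. Then $Z$ is closed and discrete.

To verify (A), let an unbounded open convex set $U$ contain the ball of radius $r$ about $z_0$. For $w\in U$, it contains the ball of radius $r/2$ about every point of the segment $[z_0,\frac12(z_0+w)]$. Every sufficiently large sphere is crossed by such a segment. Hence $U$ meets $Z$.

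**Special Case 2.** Let $H$ be the space of finitely supported sequences, with the $\ell^2$ product and canonical basis $(b_n)$. It satisfies (S1).

The proof of 4.b shows that no wide set lies within bounded distance of a finite-dimensional subspace. The data in any such region may therefore be left untested.

On the other hand, take any $r>0$ and any sequence $R_n\to\infty$. The open $r$-neighborhood of $\operatorname{conv}\{0,R_1b_1,R_2b_2,\dots\}$ is sequentially wide. Its complement is not a test set.

**Remark.** The implication (C) ⇒ (A) fails in some spaces. The example is a transfinite construction of Bernstein type, close to the strongly dense spaces of Chetcuti, Dvurečenskij [1].

There are continuum many infinite-dimensional closed convex subsets of $\ell^2$. The span of each contains an injective linear image of an infinite-dimensional Banach space, so its algebraic dimension is the continuum. Fix a nonzero $e\in\ell^2$. By transfinite induction, choose one point in each of these sets, linearly independent of $e$ and of the points already chosen. Their span $H$ is dense and omits $e$. Hence $H$ itself is wide.

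Nevertheless, every polar pair on $H$ is consistent. Suppose first that $\operatorname{dom}\bar f$ is infinite-dimensional, and let $x$ belong to it. For every $\varepsilon>0$, the closed convex set
$$\{x':|x'-x|\le\varepsilon,\ \bar f(x')\le\bar f(x)+\varepsilon\}$$
is infinite-dimensional, so it meets $H$. This gives $\hat f(x)\le\bar f(x)$.

Otherwise $\operatorname{dom}f$ is finite-dimensional. Then $f$, extended by $+\infty$, is $\sigma(\hat H,H)$-l.s.c. It equals its bipolar $\bar f$ for this duality, and again $\hat f=\bar f$.

So the empty set satisfies (C) but not (A). We do not obtain a characterization of test sets valid in every pre-Hilbert space.

### 6. b. Functional example.

Suppose that $H$ is a Banach space for a finer norm $\|\cdot\|_+$, so that (S2) holds. This is the case for the continuous gradient fields of Moreau [2, §3.c], with the uniform norm. Put
$$\|z\|_-=\sup\{(z|h):h\in H,\ \|h\|_+\le1\}.$$
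By the Banach–Steinhaus theorem, a subset of $H$ is $\sigma(H,H)$-bounded exactly when it is bounded for $\|\cdot\|_-$. By 4.a and 4.b, an open convex set is therefore wide exactly when it contains a sequence that is bounded for $\|\cdot\|_-$ and unbounded for $|\cdot|$.

Take $H=C[0,1]$ with the $L^2$ product. Then $\|\cdot\|_-$ is the $L^1$ norm. The theorem says that $Z$ is a test set if and only if it meets every open convex set containing a sequence that is bounded in $L^1$ and unbounded in $L^2$. In particular, for each $N$, however large,
$$Z_N=\{z\in C[0,1]:\|z\|_{L^2}\ge N\|z\|_{L^1}\}$$
is a test set. To prove consistency of a polar pair on this space, it is enough to show that the gap tends to zero at infinity along these highly concentrated data.
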